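\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}

\title{Which Posteriors Can Be Sampled by Randomized Regularization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solving a regularized least squares problem with perturbed data is a popular substitute for posterior sampling. It is exact for Gaussian priors, but with sparsity promoting regularization its implicit prior depends on the data. In this paper, we ask whether a better randomization can make the method Bayesian, and we allow the whole regularization function to be random, with any law that is independent of the data. For lasso and anisotropic total variation priors with arbitrary weights on their sparse models, we show that a random convex regularizer reproduces the posterior if and only if the prior is the usual continuous one and the problem splits into independent scalar problems. We then determine the conditioning that approximate sampling requires in dimension $n$. If the objective may be $\kappa$ times less strongly convex than the data term, then the posterior of every log-concave prior can be sampled with total variation error at most $n/\kappa$. Conversely, there are smooth priors with condition number at most $3$ for which every scheme with $\kappa\le cn$ has an error bounded away from zero, both in total variation and per coordinate in Wasserstein distance. Both obstructions come from the Gauss equation, applied to the covariance of the samples as a function of the data.
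\end{abstract}

\section{Introduction}

Suppose that a signal $x\in\R^n$ is observed through $b=Ax+e$, where $A\in\R^{m\times n}$ has rank $n$ and $e\sim\N(0,\lambda^{-1}I)$. A reconstruction algorithm can be turned into a tool for uncertainty quantification by running it on perturbed data, that is, by computing
\begin{equation}\label{eq:rg}
\argmin_{x\in\R^n}\Big\{\frac\lambda2\|Ax-\hat b\|^2+f(x)\Big\},\qquad \hat b\sim\N(b,\lambda^{-1}I).
\end{equation}
For quadratic $f$, one more Gaussian perturbation inside $f$ gives exact posterior samples \cite{orieux}. Extensions of this idea are known as randomize-then-optimize \cite{bardsley} and perturb-and-MAP \cite{papandreou}.

Everink, Dong and Andersen \cite{eda} studied \eqref{eq:rg} for convex $f$ and called its law a regularized Gaussian. For piecewise linear $f$, such as $f(x)=\gamma\|Dx\|_1$, they showed that it has the form of a posterior under a variable dimension prior, with one model for each sparsity pattern. They also noted that the weights of these models generally depend on the data. The method has since been compared with Langevin sampling \cite{laumont} and included in a general framework for implicit priors \cite{implicit}.

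The Gaussian example shows that exactness can require randomizing the regularizer too. It is therefore natural to consider
\begin{equation}\label{eq:general}
\argmin_{x\in\R^n}\Big\{\frac\lambda2\|Ax-b\|^2+F(x)\Big\},
\end{equation}
where $F$ is a random function whose law may depend in any way on $A$, $\lambda$ and the prior, but not on $b$. Any additive perturbation of the data contributes a linear term to $F$. Random regularization parameters, random shifts, random dictionaries and auxiliary variables inside the regularizer are included as well. The question is which posteriors arise in this way.

There are good reasons to expect that a convex $F$ suffices for every log-concave prior. The posterior mean solves a problem of the form \eqref{eq:general} with a deterministic regularizer \cite{gribonval,louchet}, which is convex for such priors. In one dimension, exact samples are obtained with a random convex $F$, see Proposition \ref{prop:scalar}. Without convexity, the Gumbel process of \cite{maddison} gives exact samples in every dimension.

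In this paper, we show that this expectation is false and determine by how much it fails. Theorem \ref{thm:classification} classifies the variable dimension priors of \cite{eda} for lasso and anisotropic total variation. In particular, the Bayesian lasso has an exact random convex regularizer if and only if the columns of $A$ are orthogonal, and the total variation posterior of an image never has one. Theorems \ref{thm:upper} and \ref{thm:lower} concern approximate sampling and allow nonconvex $F$. They show that, in the worst case over log-concave priors, a small fixed error requires giving up a factor of order $n$ in the strong convexity of the objective, and that this factor suffices. To our knowledge, these are the first impossibility results that cover arbitrary random convex regularizers.

Our main tool is the Gauss equation, in the weak form familiar from the Monge--Amp\`ere equation \cite{lewicka}. A related phenomenon is that a family of measures with a multidimensional parameter need not be realized by a random map of the same Dirichlet energy \cite{lavenant}. Here, regular realizations exist, and the obstruction is that they cannot be gradients. The upper bound modifies the Gumbel process. The lower bound borrows two ideas from the analysis of random tensors: the exchange of indices in \cite{hopkins}, and the passage to symmetric tensor powers in \cite{hastings,wein}.

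Section \ref{sec:theory} sets up the framework and derives the identities that every sampler satisfies. Section \ref{sec:inverse} applies them to lasso and total variation priors, and Section \ref{sec:approx} treats approximate sampling in high dimensions. A random matrix estimate is proved in Appendix \ref{app}.

\section{Randomly Regularized Distributions}\label{sec:theory}

Subsection \ref{sub:general} defines the samplers and gives their basic properties. Subsection \ref{sub:sparsity} considers priors that put mass on hyperplanes. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

\subsection{General theory}\label{sub:general}

Up to a constant, the data term in \eqref{eq:general} equals $\frac12\|x-y\|^2_{\Sigma^{-1}}$, where $\Sigma=(\lambda A^TA)^{-1}$ and $y=\lambda\Sigma A^Tb$ ranges over $\R^n$. A Gaussian factor of the prior can be absorbed into $\Sigma$ and $y$. We therefore work in the following setting.

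\begin{assumption}\label{as:prior}
The matrix $\Sigma$ is positive definite, and the prior $\pi$ is a nonzero Borel measure on $\R^n$ for which
\[
\pi_y(dx)\propto\exp\big(-\tfrac12\|x-y\|^2_{\Sigma^{-1}}\big)\,\pi(dx)
\]
can be normalized for every $y\in\R^n$. The normalizing constant is denoted by $e^{-\psi(y)}$.
\end{assumption}

\begin{definition}\label{def:sampler}
Let $\kappa\ge1$, and let $F$ be a random proper lower semi-continuous function such that $F+\frac12(1-\kappa^{-1})\|\cdot\|^2_{\Sigma^{-1}}$ is convex almost surely. The random continuous map
\begin{equation}\label{eq:sampler}
X(y)=\argmin_{x\in\R^n}\Big\{\tfrac12\|x-y\|^2_{\Sigma^{-1}}+F(x)\Big\}
\end{equation}
is called a $\kappa$-stable sampler, and a convex sampler if $\kappa=1$. It is exact if $X(y)\sim\pi_y$ for every $y$.
\end{definition}

A linear change of variables gives $\Sigma=I$, which we assume unless $\Sigma$ is mentioned. Then $X=\nabla\Phi$, where $\Phi$ is the convex conjugate of $\frac12\|\cdot\|^2+F$. By the duality between strong convexity and smoothness, the $\kappa$-stable samplers are precisely the random $\kappa$-Lipschitz gradients of convex functions. For $\kappa=1$, this is Moreau's characterization of proximal operators \cite{moreau}. The class of such gradients is closed under locally uniform limits. By the Arzel\`a--Ascoli and Prokhorov theorems, a sequence of $\kappa$-stable samplers that is tight at one point therefore has a subsequence converging in law to a $\kappa$-stable sampler.

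The posteriors form an exponential family with log-partition function $\Lambda(y)=\frac12\|y\|^2-\psi(y)$. Thus $\pi_y$ has mean $\nabla\Lambda(y)$ and covariance $\nabla^2\Lambda(y)$. If $\pi$ is log-concave, then $\psi$ is convex by Pr\'ekopa's theorem, so that
\begin{equation}\label{eq:subgauss}
\nabla^2\Lambda\preceq I\qquad\text{and}\qquad\int e^{u^T(x-\nabla\Lambda(y))}\,\pi_y(dx)\le e^{\|u\|^2/2}\quad\text{for all }u,y.
\end{equation}

Problems that split into scalar problems can be solved by the quantile coupling.

\begin{proposition}\label{prop:scalar}
If $\pi(dx)=\exp(-\sum_if_i(x_i))\,dx$ with convex $f_i:\R\to\R$, then an exact convex sampler exists.
\end{proposition}

\begin{proof}
Let $X_i(y_i)$ be the $U_i$-quantile of the $i$th marginal of $\pi_y$, with $U_1,\dots,U_n$ independent and uniform on $(0,1)$. These marginals increase with $y_i$ in likelihood ratio order, so $X_i$ is nondecreasing. The law of $x_i-y_i$ has density proportional to $\exp(-z^2/2-f_i(y_i+z))$, and by convexity it decreases with $y_i$ in the same order. Hence $X_i(y_i)-y_i$ is nonincreasing. It follows that $X$ is the $1$-Lipschitz gradient of a separable convex function.
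\end{proof}

In two or more dimensions, the symmetry of the Jacobian of $X$ restricts how the covariance of the samples can depend on the data.

\begin{lemma}\label{lem:gauss}
Let $X$ be a $\kappa$-stable sampler with $\E\|X(0)\|^2<\infty$. Put $V(y)=X(y)-\E X(y)$, $H=\nabla V$ and $S(y)=\E[V(y)V(y)^T]$. Then, as tempered distributions in $y$,
\begin{align}
\partial_iS_{jr}+\partial_jS_{ir}-\partial_rS_{ij}&=2\,\E[H_{ij}V_r],\label{eq:christoffel}\\
\partial_{jl}S_{ik}+\partial_{ik}S_{jl}-\partial_{kl}S_{ij}-\partial_{ij}S_{kl}&=2\,\E[H_{ij}H_{kl}-H_{ik}H_{jl}].\label{eq:gauss}
\end{align}
If $S$ is replaced by $\nabla^2\Lambda$, then the left-hand sides become $\partial_{ijr}\Lambda$ and $0$, respectively.
\end{lemma}

\begin{proof}
Each realization of $V$ is a Lipschitz gradient field $\nabla W$. For smooth $W$, both identities hold without expectations and with $VV^T$ in place of $S$. This follows from
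\[
\partial_r(V_iV_j)=H_{ir}V_j+V_iH_{jr},\qquad
\partial_{kl}(V_iV_j)=H_{ik}H_{jl}+H_{il}H_{jk}+V_j\,\partial_{ikl}W+V_i\,\partial_{jkl}W,
\]
because the third derivatives cancel in \eqref{eq:gauss}. Under mollification, $V$ converges locally uniformly and $H$ converges boundedly almost everywhere, so the identities hold for every realization. The matrix $H$ is uniformly bounded and $V$ grows at most linearly, so Fubini's theorem allows us to take expectations. The last claim is immediate.
\end{proof}

Geometrically, $y\mapsto W(y)$ maps $\R^n$ into the Hilbert space of random variables and induces the metric $S$. Equation \eqref{eq:christoffel} gives the Christoffel symbols of this metric, and \eqref{eq:gauss} is its Gauss equation.

\begin{corollary}\label{cor:det}
Let $\Sigma$ be arbitrary, let $X$ be an exact convex sampler, and let $\Psi(y)$ be the minimal value in \eqref{eq:sampler}, so that $\Psi$ is convex and $X(y)=y-\Sigma\nabla\Psi(y)$. Then $\E\nabla\Psi=\nabla\psi$, and $\psi$ is convex. If $n=2$, then
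\begin{equation}\label{eq:det}
\E\det\nabla^2\Psi(y)=\det\nabla^2\psi(y)\quad\text{for almost every }y.
\end{equation}
\end{corollary}

\begin{proof}
The claims are invariant under linear changes of variables, so let $\Sigma=I$. Equality of the means gives $\E\nabla\Psi=\nabla\psi$. Hence $\psi$ is convex and $\nabla^2\Psi=\nabla^2\psi-H$, with $\E H=0$. Equality of the covariances and \eqref{eq:gauss} with $i=j=1$ and $k=l=2$ give $\E\det H=0$. Expanding the $2\times2$ determinant proves \eqref{eq:det}.
\end{proof}

\subsection{Sparsity}\label{sub:sparsity}

Regularized Gaussians are attractive because they produce exact zeros. The next proposition shows that an exact sampler can do so only if the posterior fails to follow large signals.

\begin{proposition}\label{prop:atoms}
Suppose that an exact $\kappa$-stable sampler exists for some $\kappa$, and that $\pi(\{x:d^Tx=0\})>0$ for a unit vector $d$. Then $d^T\nabla\Lambda(td)=o(t)$ as $t\to\infty$.
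\end{proposition}

\begin{proof}
Let $\nu$ be the law of $d^Tx$ under $\pi_0$, and put $Z(t)=\int e^{tu}\nu(du)$. If $d^TX(td)\le0$, then $d^TX((t+1/t)d)\le\kappa/t$. Therefore
\[
\frac{1}{Z(t)}\int_{u\le0}e^{tu}\,\nu(du)\le\frac{1}{Z(t+1/t)}\int_{u\le\kappa/t}e^{(t+1/t)u}\,\nu(du).
\]
By dominated convergence, both integrals tend to $\nu(\{0\})>0$. Convexity of $\log Z$ now gives
\[
t^{-1}(\log Z)'(t)\le\log Z(t+1/t)-\log Z(t)\le o(1).
\]
Since $(\log Z)'(t)=d^T\nabla\Lambda(td)$ is nondecreasing, the claim follows.
\end{proof}

For example, the regularized Gaussian with $f(x)=\gamma\|Dx\|_1$, $\gamma>0$ and $D\ne0$ charges hyperplanes \cite{eda}, and its mean stays within a bounded distance of $y$. It is therefore not the posterior of any prior that is independent of the data.

\section{Application to lasso and total variation priors}\label{sec:inverse}

We first show that two correlated kinks in the negative log-prior rule out an exact convex sampler. We then reduce general $l_1$-based priors to this case.

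\subsection{Two correlated unknowns}

The idea of the next proof is as follows. Identity \eqref{eq:det} allows two distant kinks to affect the sampler simultaneously only about as often as if they were independent. Positive correlation forces this to happen much more often. We write $u_-=\max\{-u,0\}$.

\begin{lemma}\label{lem:plane}
Let $n=2$, $\Sigma=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$ with $0<\rho<1$, and $\pi(dx)=e^{-f(x)}dx$, where $f(x)=\gamma_1(x_1)_-+\gamma_2(x_2)_-$ and $\gamma_1,\gamma_2>0$. Then there is no exact convex sampler.
\end{lemma}

\begin{proof}
Suppose that $X(y)=y-\Sigma\nabla\Psi(y)$ is one. After rescaling $\pi$, we have $e^{-\psi(y)}=\E e^{-f(y+z)}$ with $z\sim\N(0,\Sigma)$, and $-\partial_i\psi(y)=\gamma_i\pi_y(x_i<0)$. For $y_1,y_2\ge1$ we have $e^{-\psi(y)}\ge1/2$, and so
\begin{equation}\label{eq:psi}
0\le-\partial_i\psi(y)\le\gamma_ie^{-y_i^2/2},\qquad 0\le\psi(y)\le e^{-y_1^2/2}+e^{-y_2^2/2}.
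\end{equation}

\emph{Step 1: separating the Gaussian noise.} For $p_k=(k,k)$, define
\[
g_k=X(p_k)-p_k,\qquad B_k(y)=\Psi(y)-\Psi(p_k)-\nabla\Psi(p_k)^T(y-p_k)\ge0.
\]
Then $X(y)=y+g_k-\Sigma\nabla B_k(y)$, and $g_k$ converges in law to $\N(0,\Sigma)$. Corollary \ref{cor:det} and \eqref{eq:psi} give $\E B_k(y)\to\psi(y)$. The pairs $(g_k,B_k)$ are therefore tight for locally uniform convergence of $B_k$ and $\nabla B_k$. Passing to a limit in law along a subsequence and using Fatou's lemma, we may assume that
\[
X(y)=y+g-\Sigma\nabla B(y),\qquad g\sim\N(0,\Sigma),\qquad B\ge0,\qquad\E B\le\psi,
\]
where $B$ is convex and has a Lipschitz gradient. We make no assumption on the dependence between $g$ and $B$.

\emph{Step 2: one kink at a time.} The function $\psi(y_1,s)$ is bounded as $s\to\infty$. By Fatou's lemma, the convex function $B(y_1,\cdot)$ almost surely does not tend to infinity, and so it is nonincreasing. By continuity, this holds for all $y_1$ simultaneously. Likewise, $B$ is nonincreasing in its first argument.

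Put $a(y_1)=\lim_{s\to\infty}B(y_1,s)\ge0$. The translates of $B$ are convex and have equi-Lipschitz gradients, so $a$ is differentiable and $\nabla B(t,s)\to(a'(t),0)$. Hence
\[
X(t,s)-(t,s)\longrightarrow g-a'(t)(1,\rho)\qquad(s\to\infty).
\]
By exactness, for $t\ge1$ this limit has density at most $2\exp(-\gamma_1(t+x_1)_-)$ with respect to $\N(0,\Sigma)$.

Now let $t\to\infty$. For $r=1,2$, let $Q_r$ be the square with center $-(t+\sqrt t)(1,1)$ and half-width $r/t$. The Gaussian density varies by a bounded factor on $Q_2$, so
\[
p_t:=\Prob(g\in Q_1)=\exp\Big(-\frac{(1+o(1))t^2}{1+\rho}\Big),\qquad\Prob(g\in Q_2)=O(p_t).
\]
If $g\in Q_1$ and $|a'(t)|\le1/t$, then $g-a'(t)(1,\rho)\in Q_2$. The density bound gives
\[
\Prob\big(g\in Q_1,\ |a'(t)|\le1/t\big)\le2e^{-\gamma_1(\sqrt t-2/t)}\,\Prob(g\in Q_2)=o(p_t).
\]
If instead $|a'(t)|>1/t$, then $B(t-1,y_2)\ge a(t-1)\ge a(t)-a'(t)>1/t$ for all $y_2$. The same argument applies to the second coordinate. Moreover, by Markov's inequality and \eqref{eq:psi},
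\[
\Prob\big(B(2t,2t)>1/(2t)\big)\le4te^{-2t^2}=o(p_t).
\]
Put $U=[t-1,\infty)^2$. For large $t$, we conclude that with probability at least $p_t/2$,
\begin{equation}\label{eq:event}
B>1/t\ \text{ on the boundary of }U\qquad\text{and}\qquad B(2t,2t)\le1/(2t).
\end{equation}

\emph{Step 3: comparing areas.} Assume \eqref{eq:event}, and let $0<\xi_1,\xi_2<1/(8t^2)$. The function $B(y)+\sum_i\xi_i(y_i-t+1)$ is coercive on $U$, exceeds $1/t$ on the boundary, and is at most $1/t$ at $(2t,2t)$. It thus has an interior minimum, which means that $-\xi\in\nabla B(U)$. The area formula for Lipschitz maps gives
\[
\E\int_U\det\nabla^2B\,dy\ge\frac{p_t}{2(8t^2)^2}.
\]
By \eqref{eq:det}, the left-hand side equals $\int_U\det\nabla^2\psi\,dy$. Since $\psi$ is convex, this is the area of $\nabla\psi(U)$, which is at most $\gamma_1\gamma_2e^{-(t-1)^2}$ by \eqref{eq:psi}. Because $\rho>0$, the two bounds contradict each other for large $t$.
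\end{proof}

\subsection{Variable dimension priors}

We now consider the priors that \cite[Subsection 3.1]{eda} associates with $l_1$-based regularization, but with model weights that are fixed in advance.

\begin{assumption}\label{as:l1}
Let $f(x)=\gamma\|Dx\|_1$ with $\gamma>0$, where every set of at most three rows of $D$ is linearly independent. Partition $\R^n$ into faces $\mathbf F$ according to the signs of the entries of $Dx$. The prior is
\[
\pi(dx)=\sum_{\mathbf F}w_{\mathbf F}\,e^{-f(x)}\,\mathrm{Leb}_{\mathbf F}(dx),
\]
where $\mathrm{Leb}_{\mathbf F}$ is the $\dim(\mathbf F)$-dimensional Lebesgue measure on $\mathbf F$. The weights are nonnegative, and they are positive on the $n$-dimensional faces.
\end{assumption}

\begin{theorem}\label{thm:classification}
Under Assumptions \ref{as:prior} and \ref{as:l1}, an exact convex sampler exists if and only if $\pi$ is a multiple of $e^{-f(x)}dx$ and $D\Sigma D^T$ is diagonal.
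\end{theorem}

\begin{proof}
Changing variables to $\Sigma=I$ preserves Assumption \ref{as:l1} and turns $D\Sigma D^T$ into the Gram matrix of the rows $d_i$. If these rows are orthogonal and $\pi\propto e^{-f}dx$, then Proposition \ref{prop:scalar} applies after a rotation. Conversely, let $X$ be an exact convex sampler.

\emph{Step 1: low-dimensional faces.} The prior dominates a positive multiple of $e^{-f}dx$, and $f$ is Lipschitz. Hence $\Lambda(y)\ge\frac12\|y\|^2-O(1+\|y\|)$. For a unit vector $d$, convexity gives
\[
d^T\nabla\Lambda(td)\ge\big(\Lambda(td)-\Lambda(0)\big)/t\ge t/2-O(1).
\]
By Proposition \ref{prop:atoms}, all low-dimensional faces have weight zero. Thus $\pi(dx)=w(x)e^{-f(x)}dx$, where $w$ is a positive constant on each open face.

\emph{Step 2: localization.} For $v\in\R^n$, let $I=\{i:d_i^Tv=0\}$, let $P$ be the orthogonal projection onto $E=\operatorname{span}\{d_i:i\in I\}$, and put $u=\gamma\sum_{j\notin I}\operatorname{sign}(d_j^Tv)d_j$. As $s\to\infty$,
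\[
0\le f(x+sv)-f(sv)-u^Tx\longrightarrow f_I(x):=\gamma\sum_{i\in I}|d_i^Tx|.
\]
Also, $w(x+sv)$ converges almost everywhere to a function $w_I(x)$ of the signs of $d_i^Tx$, $i\in I$. The maps $z\mapsto PX(z+sv+u)$ are convex samplers on $E$. By dominated convergence, their laws at each $z$ converge to the posterior for the prior $w_Ie^{-f_I}dx$ on $E$. A subsequential limit is an exact convex sampler for this prior. We may also add a linear function to $f_I$, since this only translates the data.

\emph{Step 3: the weights are equal.} Take $v$ in an $(n-1)$-dimensional face, so that $|I|=1$. After a reflection and the addition of a linear function, the localized prior has density proportional to $1$ for $x>0$ and to $\omega e^{\gamma'x}$ for $x<0$. Here $\gamma'>0$, and $\omega\ge1$ is the ratio of the two adjacent weights. With $\varphi$ the standard normal density, we can normalize so that
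\[
e^{-\psi(y)}=1+\int_{-\infty}^0\varphi(x-y)\big(\omega e^{\gamma'x}-1\big)\,dx.
\]
Thus $\psi(y)\to0$ as $y\to\infty$. Since $\psi$ is convex by Corollary \ref{cor:det}, it is nonnegative. For large $y$ the weight $\varphi(x-y)$ on $(-\infty,0)$ concentrates near zero, so the integral would be positive if $\omega>1$. Hence $\omega=1$. Any two open faces are connected through $(n-1)$-dimensional faces, so $w$ is constant.

\emph{Step 4: orthogonality.} Suppose that $d_i^Td_j\ne0$ for some $i\ne j$. Changing the sign of one row, we may assume that $d_i^Td_j>0$. No other row lies in the span of $d_i$ and $d_j$, so there is a $v$ with $I=\{i,j\}$. Subtract $\gamma(d_i+d_j)^Tx$ from $f_I$, and use the coordinates $d_i^Tx/\|d_i\|$ and $d_j^Tx/\|d_j\|$ on $E$. Step 2 then gives an exact convex sampler in the setting of Lemma \ref{lem:plane}, which is impossible.
\end{proof}

For the Bayesian lasso we have $D=I$, and the condition says that the columns of $A$ are orthogonal. For anisotropic total variation on a two-dimensional rectangular grid, any three rows of $D$ are independent because the grid has no triangles. The four rows around a square are dependent, so $D\Sigma D^T$ is singular with positive diagonal entries and cannot be diagonal. Hence no forward operator of rank $n$ admits an exact convex sampler.

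\section{Approximate sampling}\label{sec:approx}

Theorem \ref{thm:classification} rests on tail events, so it leaves open whether a sampler can be accurate enough for practical purposes. We now allow a fixed error and any $\kappa$. Throughout this section $\Sigma=I$, and $c,C>0$ are absolute constants whose values may change.

\subsection{Ill-conditioned randomization}

We obtain a sampler by replacing the Gumbel process of \cite{maddison} with its strongly convex envelope.

\begin{theorem}\label{thm:upper}
Let $\kappa>n\ge2$ and let $\pi$ be log-concave. There is a $\kappa$-stable sampler such that, for every $y$, the total variation distance between the law of $X(y)$ and $\pi_y$ is at most $n/\kappa$.
\end{theorem}

\begin{proof}
Let $(t_j,x_j)$ be the points of a Poisson process on $(0,\infty)\times\R^n$ with intensity $dt\,\pi_0(dx)$. Let $J$ be the supremum of all quadratic functions with Hessian $\kappa^{-1}I$ whose value at $x_j$ is at most $\log t_j$ for every $j$. Such functions exist almost surely, since $\int e^{\|x\|^2/(2\kappa)}\pi_0(dx)<\infty$ by \eqref{eq:subgauss}. Hence $J$ is proper, lower semi-continuous and $\kappa^{-1}$-strongly convex. Put $F=J-\frac12\|\cdot\|^2$, so that $X(y)$ minimizes $J(x)-y^Tx$.

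Suppose that an index $i$ satisfies
\begin{equation}\label{eq:winner}
\log t_j\ge\log t_i+y^T(x_j-x_i)+\frac{\|x_j-x_i\|^2}{2\kappa}\quad\text{for all }j.
\end{equation}
The right-hand side defines one of the quadratic functions above, and it touches $J$ at $x_i$ with gradient $y$. Hence $X(y)=x_i$. Almost surely, at most one index satisfies \eqref{eq:winner}. By the Mecke formula \cite[Theorem 4.1]{last}, the law of $X(y)$ dominates the measure
\[
\pi_0(dx)\int_0^\infty\exp\Big(-t\int e^{y^T(x'-x)+\|x'-x\|^2/(2\kappa)}\,\pi_0(dx')\Big)dt=\frac{\pi_y(dx)}{N(x)},
\]
where $N(x)=\int e^{\|x'-x\|^2/(2\kappa)}\pi_y(dx')\ge1$. For independent $x,x'\sim\pi_y$ and $z\sim\N(0,I)$, inequality \eqref{eq:subgauss} gives
\[
\int N\,d\pi_y=\E e^{z^T(x'-x)/\sqrt\kappa}\le\E e^{\|z\|^2/\kappa}=(1-2/\kappa)^{-n/2}.
\]
By Jensen's inequality, the total variation distance is at most $1-(1-2/\kappa)^{n/2}\le n/\kappa$.
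\end{proof}

\subsection{Well-conditioned randomization}

We now show that the factor $n$ is necessary. In this subsection the data is random, with $y\sim\N(0,I)$ independent of the sampler, and $\E$ includes the average over $y$. The quantities $V$, $H$ and $S$ of Lemma \ref{lem:gauss} are still defined at fixed $y$. We measure errors by
\[
\mathcal D(\nu,\nu')=\inf\E\min\big\{1,\|x-x'\|/\sqrt n\big\},
\]
where the infimum is over all couplings of $x\sim\nu$ and $x'\sim\nu'$. This is at most the total variation distance, and also at most $n^{-1/2}$ times the Wasserstein distance $W_1$.

The prior will be built from matrices with the following properties. Their existence is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:matrices}
For all large $n$ there are symmetric matrices $G_1,\dots,G_n\in\R^{n\times n}$ such that, with
\[
G(x)=\sum_rx_rG_r,\qquad p(x)=x^TG(x)x,\qquad M_{ijkl}=\sum_r(G_r)_{ij}(G_r)_{kl}-\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}n,
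\]
the following hold.
\begin{enumerate}
\item[(a)] $\|G(x)\|\le C\|x\|/\sqrt n$ for all $x$.
\item[(b)] The degree three part $p_3$ of the Hermite expansion of $p$ satisfies $\E p_3(y)^2\ge n$.
\item[(c)] For every $\eta>0$ there is a $C_\eta$, depending only on $\eta$, such that every $W:\R^n\to\R$ with Lipschitz gradient satisfies
\[
\Big|\E\sum_{i,j,k,l}M_{ijkl}\,\partial_{ik}W\,\partial_{jl}W\Big|\le\eta\,\E\|\nabla W\|^2+\frac{C_\eta}n\,\E\|\nabla^2W\|_F^2.
\]
\end{enumerate}
\end{lemma}

Fix such matrices. Put $h=yy^T-I$, let $q$ be the vector with entries $q_r=\langle G_r,h\rangle$, and let $Y$ be the matrix with columns $G_ry$. Define
\begin{equation}\label{eq:tests}
T_1=Y-\tfrac12G(y),\qquad T_2=YY^T-\sum_rG_r^2-G(q)+\frac{h-(\tr h)I}{n}.
\end{equation}
By (a), $\|Y\|\le C\|y\|/\sqrt n$ and $\|G_r\|\le C/\sqrt n$. Consequently,
\begin{equation}\label{eq:testbounds}
\E\|q\|^2=2\sum_r\|G_r\|_F^2\le Cn,\qquad\E\|T_1\|^2+\E\|T_2\|^2\le C.
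\end{equation}

The next lemma shows that if the covariance of a well-conditioned sampler correlates with $T_1$, then it must also correlate with $T_2$. A posterior covariance never correlates with $T_2$.

\begin{lemma}\label{lem:inequality}
For every sampler as in Lemma \ref{lem:gauss} and every $\eta>0$,
\begin{equation}\label{eq:key}
\big(\E\langle S,T_1\rangle\big)^2\le\E\|V\|^2\Big(\E\langle S,T_2\rangle+\eta\,\E\|V\|^2+\frac{C_\eta+2}n\,\E\|H\|_F^2\Big).
\end{equation}
For every log-concave prior, $\E\langle\nabla^2\Lambda,T_1\rangle=\frac12\E[q^T\nabla\Lambda]$ and $\E\langle\nabla^2\Lambda,T_2\rangle=0$.
\end{lemma}

\begin{proof}
Let $\tau$ be the vector with entries $\tau_r=\langle G_r,H\rangle$. Integration against the Gaussian density turns $\partial_i$ into multiplication by $y_i$, and $\partial_{ij}$ into multiplication by $h_{ij}$. Contracting \eqref{eq:christoffel} with $(G_r)_{ij}$ therefore gives
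\[
\E\langle S,T_1\rangle=\E[\tau^TV].
\]
Next, contract \eqref{eq:gauss} with $M_{ijkl}$ and use $M_{ijkl}=M_{klij}=M_{jilk}$. This gives
\[
\E\langle S,T_2\rangle=\E\sum M_{ijkl}\big(h_{jl}S_{ik}-h_{kl}S_{ij}\big)
=\E\|\tau\|^2-\frac2n\E\|H\|_F^2-\E\sum M_{ijkl}H_{ik}H_{jl}.
\]
Applying Lemma \ref{lem:matrices}(c) to each realization of $V=\nabla W$ bounds $\E\|\tau\|^2$ by the expression in parentheses in \eqref{eq:key}. The Cauchy--Schwarz inequality then gives \eqref{eq:key}. The same two contractions, applied to the last claim of Lemma \ref{lem:gauss}, give the identities for $\Lambda$.
\end{proof}

It remains to find a prior whose posterior covariance correlates with $T_1$. A small cubic perturbation of a Gaussian prior is enough.

\begin{lemma}\label{lem:prior}
There is an absolute constant $c_1>0$ such that, for all large $n$, there is a smooth function $f$ with $\nabla f(0)=0$ and $\frac12I\preceq\nabla^2f\preceq\frac32I$ for which the prior $e^{-f}dx$ satisfies $|\E\langle\nabla^2\Lambda,T_1\rangle|\ge c_1n$.
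\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and put $R(x)=\chi(\|x\|^2/n)p(x)$. By (a), on the support of $R$ we have $|p|\le Cn$, $\|\nabla p\|\le C\sqrt n$ and $\|\nabla^2p\|\le C$. Thus $\|\nabla^2R\|\le C$ and $\nabla R(0)=0$. Let $f=\frac12\|\cdot\|^2+\varepsilon R$, where $\varepsilon>0$ is a small absolute constant. Then the Hessian bounds hold, and
\[
\pi_y(dx)\propto\exp\big(-\|x-y/2\|^2-\varepsilon R(x)\big)\,dx.
\]
Integration by parts gives $\nabla\Lambda(y)=\frac y2-\frac\varepsilon2\int\nabla R\,d\pi_y$.

Let $x^0=y/2+z/\sqrt2$, with $z\sim\N(0,I)$ independent of $y$. The measure $\pi_y$ is $1$-strongly log-concave. By the Talagrand and logarithmic Sobolev inequalities \cite{bgl}, the squared distance $W_2^2$ from any law to $\pi_y$ is at most the Fisher information of that law relative to $\pi_y$. We can therefore couple $x^0$ with $x\sim\pi_y$, conditionally on $y$, so that
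\[
\E\|x-x^0\|^2\le\varepsilon^2\,\E\|\nabla R(x^0)\|^2\le C\varepsilon^2n.
\]
Since $x^0\sim\N(0,\frac34I)$, the event $\|x^0\|^2>n$ has exponentially small probability. Using $\E[q^Ty]=0$, the Lipschitz bound on $\nabla R$ and \eqref{eq:testbounds}, we obtain
\[
-\E[q^T\nabla\Lambda]=\frac\varepsilon2\,\E[q^T\nabla R(x)]=\frac\varepsilon2\Big(\E[q^T\nabla p(x^0)]+O(\varepsilon n)+o(1)\Big).
\]
The field $\nabla p$ is homogeneous of degree two, so $\E[\nabla p(x^0)\mid y]$ equals $\frac14\nabla p(y)$ plus a constant vector. Also, $y^Tq-\operatorname{div}q$ is a combination of Hermite polynomials of degree three that differs from $p$ by a linear function, so it equals $p_3$. Since $\E q=0$, it follows that
\[
\E[q^T\nabla p(x^0)]=\tfrac14\E\big[p(y)\,(y^Tq-\operatorname{div}q)\big]=\tfrac14\E p_3^2\ge n/4.
\]
For small $\varepsilon$ and large $n$, this gives $|\E[q^T\nabla\Lambda]|\ge\varepsilon n/10$. By Lemma \ref{lem:inequality}, we can take $c_1=\varepsilon/20$.
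\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all large $n$, there is a prior $e^{-f}dx$, with $f$ smooth and $\frac12I\preceq\nabla^2f\preceq\frac32I$, such that every $\kappa$-stable sampler with $\kappa\le cn$ satisfies
\[
\E_{y\sim\N(0,I)}\,\mathcal D\big(\operatorname{Law}(X(y)),\pi_y\big)\ge c.
\]
\end{theorem}

\begin{proof}
Use the prior of Lemma \ref{lem:prior}, and denote the left-hand side by $\delta$. Conditionally on $y$, couple $X(y)$ optimally with $x\sim\pi_y$.

We first make the sampler bounded. Let $X'$ be obtained by adding the constraint $\|x\|\le5\sqrt n$ to \eqref{eq:sampler}. If the domain of $F$ misses this ball, put $X'\equiv0$. Then $X'$ is $\kappa$-stable, and $X'(y)=X(y)$ whenever $\|X(y)\|\le5\sqrt n$.

The measure $\pi_0$ is $1$-strongly log-concave with mode zero, so $\|\nabla\Lambda(0)\|\le\sqrt n$. Hence
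\[
\|x\|\le\|x-\nabla\Lambda(y)\|+\|y\|+\sqrt n.
\]
By \eqref{eq:subgauss}, both $\E e^{\|x-\nabla\Lambda(y)\|^2/4}$ and $\E e^{\|y\|^2/4}$ are at most $2^{n/2}$. Thus the event $\|x\|>4\sqrt n$ has exponentially small probability and contributes $o(1)$ to $\E\|X'(y)-x\|^2$. Outside this event,
\[
\|X'(y)-x\|\le9\sqrt n\,\min\{1,\|X(y)-x\|/\sqrt n\}.
\]
Therefore $\E\|X'(y)-x\|^2\le C\delta'n$, where $\delta'=\delta+1/n$.

Let $V$, $H$ and $S$ refer to $X'$, and put $V^*=x-\nabla\Lambda(y)$. We have $\tr S\le25n$ and $\tr\nabla^2\Lambda\le n$. Moreover,
\[
S-\nabla^2\Lambda=\E\big[(V-V^*)V^T+V^*(V-V^*)^T\,\big|\,y\big],
\]
so the nuclear norm of $S-\nabla^2\Lambda$ is at most $6\sqrt n\,\E[\|X'(y)-x\|^2\mid y]^{1/2}$. By \eqref{eq:testbounds} and the Cauchy--Schwarz inequality, $|\E\langle S-\nabla^2\Lambda,T_i\rangle|\le Cn\sqrt{\delta'}$ for $i=1,2$. Lemmas \ref{lem:inequality} and \ref{lem:prior} now give
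\[
|\E\langle S,T_1\rangle|\ge\big(c_1-C\sqrt{\delta'}\big)n,\qquad|\E\langle S,T_2\rangle|\le Cn\sqrt{\delta'}.
\]
Since $0\preceq\nabla X'\preceq\kappa I$ almost everywhere, we also have
\[
\E\|H\|_F^2\le\E\|\nabla X'\|_F^2\le\kappa\,\E\operatorname{div}X'=\kappa\,\E[y^TX'(y)]\le5\kappa n.
\]
Insert these estimates into \eqref{eq:key} and divide by $n^2$. This yields
\[
\max\big\{c_1-C\sqrt{\delta'},0\big\}^2\le25\Big(C\sqrt{\delta'}+25\eta+5(C_\eta+2)\frac\kappa n\Big).
\]
Fix $\eta=c_1^2/2500$. The inequality fails if both $\delta'$ and $\kappa/n$ are below a sufficiently small absolute constant, which proves the theorem.
\end{proof}

The lower bound also holds within the class of convex piecewise linear functions studied in \cite{eda}. Indeed, $f$ is an increasing limit of maxima of finitely many tangent planes. The corresponding posteriors converge in total variation for each $y$, so one of these priors satisfies the conclusion with error $c/2$.

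The obstruction is not caused by any instability of the posterior. For the prior of Theorem \ref{thm:lower}, run the stationary Langevin diffusions of all the $\pi_y$ with a common Brownian motion. Monotonicity of $\nabla f$ shows that their values at a fixed time form a $1$-Lipschitz random function of $y$ with exactly the right marginals. The factor $n$ is thus the cost of requiring the samples to minimize \eqref{eq:general}.

\section{Conclusions and Further Research}

We have studied regularized least squares problems with an arbitrary random regularizer. For lasso and anisotropic total variation, the dependence on the data of the implicit prior in \cite{eda} cannot be removed while keeping exact zeros and convexity. Even without exact zeros, it can be removed only when the problem is separable. For general log-concave priors, a small fixed error is attainable in the worst case precisely when the objective may lose a factor of order $n$ in strong convexity.

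The results have clear limits. Theorem \ref{thm:classification} does not quantify the error for a given forward operator. The prior in Theorem \ref{thm:lower} comes from a random construction, and the sampler in Theorem \ref{thm:upper} is not claimed to be computationally efficient. Definition \ref{def:sampler} does not cover accept--reject corrections, random weights in the likelihood, or regularizers chosen after seeing the data. It also excludes schemes that attach the likelihood to many coupled copies of the unknown, such as elliptic stochastic quantization \cite{albeverio}. Our results show that a general and well-conditioned method has to leave the form \eqref{eq:general}.

Open questions include the size of the smallest attainable error for total variation and nuclear norm priors, and the underdetermined case, in which $y$ ranges over a proper subspace.

\appendix
\section{Auxiliary lemmas and proofs}\label{app}

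We use the matrix Khintchine inequality \cite[Theorem 4.1.1]{tropp}. For fixed $d\times d$ matrices $B_i$ and independent standard normal variables $g_i$, it states that
\begin{equation}\label{eq:khintchine}
\E\Big\|\sum_ig_iB_i\Big\|\le\sqrt{2\log(2d)}\;\max\Big\{\Big\|\sum_iB_iB_i^T\Big\|,\Big\|\sum_iB_i^TB_i\Big\|\Big\}^{1/2}.
\end{equation}

\begin{lemma}\label{lem:tensor}
Let $A_1,\dots,A_n$ be independent, identically distributed, symmetric $d\times d$ matrices with centered jointly Gaussian entries. Put $s=\|\E A_1^2\|$ and $\ell=\log(2d^2)$. Then
\[
\E\Big\|\sum_r\big(A_r\otimes A_r-\E[A_r\otimes A_r]\big)\Big\|\le Cs\sqrt{\ell(n+\ell)}.
\]
\end{lemma}

\begin{proof}
Let $\beta$ be a matrix-valued bilinear map, and let $g,g'$ be independent copies of a centered Gaussian vector. Jensen's inequality and the rotation $(g,g')\mapsto(g+g',g-g')/\sqrt2$ give
\begin{equation}\label{eq:decouple}
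\E\|\beta(g,g)-\E\beta(g,g)\|\le\E\|\beta(g,g)-\beta(g',g')\|\le2\,\E\|\beta(g,g')\|.
\end{equation}
Write an independent copy of $A_r$ as $A_r'=\sum_eg'_{re}E_e$, where the $E_e$ are symmetric and $\sum_eE_e^2=\E A_1^2$. Put $N=\E\|\sum_rA_r^2\|$.

Conditionally on the $A_r$, apply \eqref{eq:khintchine} to $\sum_rA_rA_r'$ and to $\sum_rA_r\otimes A_r'$. The variance matrices that occur are
\[
\sum_rA_r(\E A_1^2)A_r,\qquad\sum_eE_e\Big(\sum_rA_r^2\Big)E_e,\qquad\Big(\sum_rA_r^2\Big)\otimes\E A_1^2,
\]
and each has norm at most $s\|\sum_rA_r^2\|$. Both sums therefore have expected norm at most $\sqrt{2\ell sN}$. Applying \eqref{eq:decouple} to $\sum_rA_r^2$ gives $N\le ns+2\sqrt{2\ell sN}$, and hence $N\le Cs(n+\ell)$. Applying it to $\sum_rA_r\otimes A_r$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:matrices}]
Let $G_r=(Z_r+Z_r^T)/(\sqrt2\,n)$, where the $Z_r$ are independent $n\times n$ matrices with independent standard normal entries. We show that (a), (b) and (c) hold together with positive probability.

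For unit vectors $x,u,v$, the variable $u^TG(x)v$ is centered Gaussian with variance at most $2/n^2$. A union bound over three $1/8$-nets of the sphere, each of size at most $17^n$, gives (a) with probability tending to one.

For $i<j<r$, the coefficient of $y_iy_jy_r$ in $p$ is $2\big((G_r)_{ij}+(G_i)_{jr}+(G_j)_{ir}\big)$. These coefficients are independent centered Gaussians with variance $12/n^2$. The sum of their squares is a lower bound for $\E_yp_3^2$, and it equals $(2+o(1))n$ in probability. This gives (b).

For (c), let $1\le j\le n$, and let $\mathrm{Sym}^j$ be the space of symmetric tensors in $(\R^n)^{\otimes j}$. For a matrix $Z$, let $\Gamma(Z)$ be the restriction to $\mathrm{Sym}^j$ of $\sum_{\alpha=1}^jZ^{(\alpha)}$, where $Z^{(\alpha)}$ acts on the $\alpha$th factor. Put
\[
A_r=\Gamma(G_r),\qquad K_j=\sum_r\big(A_r\otimes A_r-\E[A_r\otimes A_r]\big).
\]
The operator $\E[Z_1\otimes Z_1^T]$ exchanges the two factors, so it acts trivially on symmetric tensors. Therefore
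\[
\E[\Gamma(Z_1)\Gamma(Z_1)^T]=\E[\Gamma(Z_1)^T\Gamma(Z_1)]=j(n+j-1)I.
\]
Since $(B+B^T)^2\preceq2(BB^T+B^TB)$ for every $B$, we get $\|\E A_1^2\|\le4j/n$. The dimension $d$ of $\mathrm{Sym}^j$ is at most $(2en/j)^j$, so $\log(2d^2)\le C\sqrt{jn}$. Lemma \ref{lem:tensor} gives $\E\|K_j\|\le Cj(j/n)^{1/4}$. The sum of $\|K_j\|\,j^{-1}(j/n)^{-1/8}$ over the powers of two $j\le n$ thus has bounded expectation. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:Kj}
\|K_j\|\le Cj(j/n)^{1/8}\quad\text{for every }j\in\{1,2,4,\dots\}\text{ with }j\le n.
\end{equation}

It remains to deduce (c) from \eqref{eq:Kj}. Let $w_k\in\mathrm{Sym}^k$ be the Hermite coefficients of $W$, normalized so that $\E W^2=\sum_k\|w_k\|^2$. Then
\[
\E\|\nabla W\|^2=\sum_kk\|w_k\|^2,\qquad\E\|\nabla^2W\|_F^2=\sum_kk(k-1)\|w_k\|^2.
\]
The entry of $K_1$ in row $(i,k)$ and column $(j,l)$ is $M_{ijkl}$. The expectation on the left-hand side of (c) therefore equals
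\[
\sum_{k\ge2}k(k-1)\,\big\langle w_k,(K_1\otimes I)w_k\big\rangle,
\]
where $K_1$ acts on the first two factors. If $2j\le k$, then $w_k$ is symmetric in its first $j$ factors and in its next $j$ factors. On such tensors, $K_j$ is the sum of $j^2$ copies of $K_1$, each acting on one factor from each group. The full symmetry of $w_k$ gives
\[
\big\langle w_k,(K_1\otimes I)w_k\big\rangle=j^{-2}\big\langle w_k,(K_j\otimes I)w_k\big\rangle.
\]
Take for $j$ the largest power of two not exceeding $\min\{k/2,n\}$. By \eqref{eq:Kj}, the $k$th term of the sum has absolute value at most
\[
C\Big(k\,(k/n)^{1/8}+\frac{k(k-1)}n\Big)\|w_k\|^2\le\Big(\eta k+C_\eta\frac{k(k-1)}n\Big)\|w_k\|^2.
\]
Summing over $k$ proves (c).
\end{proof}

\end{document}
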